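# The Price of Monotone Approximation in Diffusion Adaptive Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projection algorithms for diffusion networks are monotone: if the noise does not exceed the half-width $\epsilon$ of their hyperslabs, the mean square deviation of the network never increases. This paper bounds the worst-case performance of every deterministic algorithm with this property, whatever its memory, complexity and communication. There are $N$ nodes, initialized at zero, regressors have norm at most one, and the unknown vector has $m$ entries and norm at most $R$. For noise bounded by $\epsilon-\rho$, with $0<\rho\le R/10$, the minimax cumulative loss equals $NR^2/(4\rho)$, up to a relative error of $9\rho/R$, as soon as $m\ge70\ln(R/\rho)$. The combine-project-adapt protocol approaches this value at linear complexity, and a dimension of logarithmic order is necessary for the lower bound. Errors larger than $2\epsilon$, which activate the extra projection of the protocol, can be forced to occur on the order of $NR^2/\epsilon^2$ times, without noise, in a dimension of order $\log^3(R/\epsilon)$. This again matches the protocol, and it fails if $m=o(\log^2(R/\epsilon))$. Without monotonicity, $O(Nm\log(R/\epsilon))$ such errors suffice on noise-free data.**

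***Index Terms*—Adaptive filtering, diffusion networks, Fejér monotonicity, hyperslabs, lower bounds.**

## I. Introduction

In set theoretic learning, each measurement defines a convex set of acceptable estimates, and the learner moves towards these sets as they arrive [2]. In a diffusion network, each node also averages its estimate with those of its neighbors [3]. Chouvardas, Slavakis and Theodoridis [1] proposed a protocol of this kind, in which every node:

- combines the estimates of its neighborhood;
- projects the result onto an enlarged hyperslab;
- adapts by projecting onto its $q$ latest hyperslabs.

Their analysis rests on *monotone approximation*, a network form of Fejér monotonicity [4]. From it they deduce that the loss vanishes asymptotically and that the extra projection eventually becomes idle [1, Theorem 1 and Claim 1]. They do not bound the total loss, or the number of times that the extra projection is needed.

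There seems to be much room for improvement. A node could store all past hyperslabs, use other losses, insert further projections, or obtain the data of the whole network. Moreover, monotonicity constrains only a sum over the nodes, so some nodes could take bold steps while others compensate. We show that, in the worst case, none of this improves the order of either quantity, unless the dimension is polylogarithmic or smaller in the inverse of the relative accuracy.

Our results concern deterministic algorithms, bounded noise, and regressors of norm at most one that may be chosen adversarially. The contributions are as follows:

- The minimax cumulative loss of monotone algorithms is determined, with its leading constant, above a logarithmic dimension (Theorem 1). The protocol of [1] approaches it with a window of length one.
- The protocol needs the smallest possible number of extra projections, up to a constant factor, above a dimension of order $\log^3(R/\epsilon)$ (Theorem 2.1).
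- A monotone algorithm with memory needs asymptotically fewer of them if $m=o(\log^2(R/\epsilon))$ (Theorem 2.2). The two performance measures therefore have different critical dimensions.

The classical lower bounds of order $R^2/\epsilon^2$ for online prediction and convex feasibility [5], [6] apply to all algorithms, but they spend a new coordinate on each error and so require $m$ of order $R^2/\epsilon^2$. They cannot extend to low dimension, where cutting plane methods make $O(m\log(R/\epsilon))$ errors [7]. Blanchard [8] proved lower bounds that are polynomial in $R/\epsilon$ in much smaller dimension, for feasibility algorithms with limited memory. Our bounds place no limit on memory; the obstacle is monotonicity.

Successive projections onto nested convex sets trace a self-contracted curve. Manselli and Pucci [9] bounded the length of such curves, and [10] records the bounds $\Omega(\sqrt m)$ and $e^{O(m\log m)}$ for convex gradient paths. We recall that exponential upper and lower bounds on this length have been attributed to unpublished work of Angel, Merchán and Nazarov. We claim no novelty for such bounds, and we prove the versions that Theorem 1 needs. They concern one particular learner and allow arbitrarily small steps. Here we must treat every monotone network and, in Theorem 2, force errors of a fixed size.

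Section II states the problem, and Section III analyzes two reference algorithms. Sections IV and V treat the cumulative loss and the extra projection. Appendix A collects known facts, and Appendices B–D contain the proofs.

Throughout, $\|\cdot\|$ is the Euclidean norm and $B_{[\mathbf c,r]}$ is the closed ball with center $\mathbf c$ and radius $r$. The projection onto a closed convex set $S$ is $P_S$, and the distance from it is $d(\cdot,S)$. For a positive definite matrix $\mathbf H$, let $\|\mathbf y\|_{\mathbf H}^2:=\mathbf y^T\mathbf H\mathbf y$. Stacked vectors are written $\mathrm{col}\{\cdots\}$.

## II. Problem Formulation

At time $n\ge1$, node $k\in\{1,\dots,N\}$ observes a nonzero regressor $\mathbf u_{k,n}\in\mathbb R^m$ and

$$d_k(n)=\mathbf u_{k,n}^T\mathbf w^*+v_k(n).$$

Fix $R,\epsilon>0$. For $0\le\rho\le\epsilon$, let $\mathcal D_\rho$ be the class of finite or infinite data streams with

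$$\|\mathbf w^*\|\le R,\qquad\|\mathbf u_{k,n}\|\le1,\qquad|v_k(n)|\le\epsilon-\rho .$$

Thus $\mathcal D_\epsilon$ consists of the noise-free streams and is contained in every $\mathcal D_\rho$. As in [1], a measurement defines a loss and a hyperslab,

$$\Theta_{k,n}(\mathbf w):=\max\{0,|d_k(n)-\mathbf u_{k,n}^T\mathbf w|-\epsilon\},\qquad S_{k,n}:=\{\mathbf w:\Theta_{k,n}(\mathbf w)=0\}.$$

The enlarged hyperslab $S'_{k,n}$ has $2\epsilon$ in place of $\epsilon$, the ratio used in the experiments of [1]. On $\mathcal D_\rho$, every $S_{k,n}$ contains $B_{[\mathbf w^*,\rho]}$. Hence the feasibility and interior assumptions of [1] hold if $\rho>0$.

An *algorithm* is any deterministic rule that produces estimates $\boldsymbol\phi_k(n)$ from the data of all nodes up to time $n$, with $\boldsymbol\phi_k(0)=\mathbf 0$. It may know $R$, $\epsilon$ and $\rho$. Define

$$Q_n(\mathbf w):=\frac1N\sum_{k=1}^N\|\boldsymbol\phi_k(n)-\mathbf w\|^2 .$$

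*Definition 1:* An algorithm is *monotone* if the mean square deviation $Q_n(\mathbf w^*)$ is nonincreasing in $n$ on every stream in $\mathcal D_0$.

Let $K(n)$ be the intersection of $B_{[\mathbf 0,R]}$ with all $S_{k,j}$, $j\le n$. Any point of $K(n)$ could have generated the data up to time $n$. A monotone algorithm therefore satisfies

$$Q_0(\hat{\mathbf w})\ge Q_1(\hat{\mathbf w})\ge\dots\ge Q_n(\hat{\mathbf w}),\qquad\forall\hat{\mathbf w}\in K(n).\tag{1}$$

This is the property [1, (16)], restricted to $B_{[\mathbf 0,R]}$. With doubly stochastic combination matrices, it holds for any scheme built from relaxed projections onto convex sets that contain observed hyperslabs. This includes the Huber scheme of [1] with dead zone $\epsilon$.

Each estimate is scored on the next measurement. The *cumulative loss* and the number of *activations* are

$$\mathcal L:=\sum_{k,n}\Theta_{k,n+1}(\boldsymbol\phi_k(n)),\qquad\mathcal A:=\#\{(k,n):\boldsymbol\phi_k(n)\notin S'_{k,n+1}\}.$$

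## III. Two Reference Algorithms

The combine-project-adapt protocol [1] starts from $\mathbf w_k(0)=\mathbf 0$ and computes

$$\boldsymbol\phi_k(n)=\sum_lc_{k,l}(n+1)\mathbf w_l(n),\qquad\mathbf z_k(n)=P_{S'_{k,n+1}}(\boldsymbol\phi_k(n)),$$

$$\mathbf w_k(n+1)=\mathbf z_k(n)+\lambda\mathcal M\sum_j\omega_j\mathbf r_j,\qquad\mathbf r_j:=P_{S_{k,j}}(\mathbf z_k(n))-\mathbf z_k(n).$$

Here $j$ runs over the at most $q$ latest instants up to $n+1$, and $\lambda\in(0,2)$. The $\omega_j$ are convex weights, and the newest one is at least $\omega>0$. The extrapolation factor is $\mathcal M=\sum_j\omega_j\|\mathbf r_j\|^2/\|\sum_j\omega_j\mathbf r_j\|^2\ge1$, or $\mathcal M=1$ if the denominator vanishes. We assume that all nodes use the same parameters and that the matrices $[c_{k,l}(n)]$ are doubly stochastic. For this protocol, $\mathcal A$ counts the occasions on which the extra projection moves the aggregate.

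*Proposition 1:* The protocol is monotone. On $\mathcal D_\rho$ it satisfies

$$\mathcal L\le\frac{NR^2}{2\lambda\omega\rho}\quad(\rho>0),\qquad\mathcal A\le\frac{NR^2}{\lambda(2-\lambda)\omega\epsilon^2}.\tag{2}$$

If $m\ge2$, there is a noise-free stream on which $\mathcal A\ge N\lfloor R^2/(9\epsilon^2)\rfloor$.

The second algorithm is the center of gravity method (cf. [7]), which does not enforce monotonicity.

*Proposition 2:* Let $\rho>0$. On any fixed connected network, there is an algorithm that satisfies, on $\mathcal D_\rho$,

$$\mathcal L\le4.4\,NmR\ln(1+R/\rho),\qquad\mathcal A\le2.2\,Nm\ln(1+R/\rho).$$

On an infinite stream, its nodes agree on a fixed estimate after finitely many steps.

*Proof:* Both propositions follow from standard arguments, given in Appendix B. ■

## IV. The Minimax Cumulative Loss

Both lower bounds compare the network with a moving point that remains consistent with the data.

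*Lemma 1:* Run a monotone algorithm on any stream. Let $1\le n_1<\dots<n_T$, and let $\mathbf x_0=\mathbf 0,\mathbf x_1,\dots,\mathbf x_T$ satisfy $\mathbf x_{t-1}\in K(n_t-1)$ for $1\le t\le T$. Put $\mathbf h_t:=\mathbf x_t-\mathbf x_{t-1}$ and $\bar{\boldsymbol\phi}_t:=\frac1N\sum_k\boldsymbol\phi_k(n_t-1)$. Then

$$\sum_{t=1}^T\mathbf h_t^T(\mathbf x_t-\bar{\boldsymbol\phi}_t)\ge\frac12\sum_{t=1}^T\|\mathbf h_t\|^2.\tag{3}$$

*Proof:* Write $F_t:=Q_{n_t-1}$. By (1), $F_1(\mathbf x_0)\le Q_0(\mathbf 0)=0$ and $F_{t+1}(\mathbf x_t)\le F_t(\mathbf x_t)$. Expanding the squares gives

$$F_t(\mathbf x_t)-F_t(\mathbf x_{t-1})=2\mathbf h_t^T(\mathbf x_t-\bar{\boldsymbol\phi}_t)-\|\mathbf h_t\|^2 .$$

The sum of the left-hand sides is at least $F_T(\mathbf x_T)\ge0$. ■

In words, the network lags behind the moving point by half a step on average, even if it knows the path in advance. It remains to fit a long enough path into few dimensions.

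*Theorem 1:* The following hold.

1) **Lower Bound.** Let $0<\rho\le\epsilon$, $R\ge10\rho$ and $m\ge70\ln(R/\rho)$. There is a single finite stream in $\mathcal D_\rho$ on which every monotone algorithm has

$$\mathcal L\ge\Big(1-\frac{9\rho}R\Big)\frac{NR^2}{4\rho}.$$

2) **Necessity of a Logarithmic Dimension.** For every $m$, there is a monotone algorithm with $\mathcal L\le N(m+1)4^mR$ on $\mathcal D_0$.

*Proof:* See Appendix C. ■

Take $q=1$, $\omega=1$ and $\lambda\to2$ in (2). Under the assumptions of Theorem 1.1, we obtain

$$\Big(1-\frac{9\rho}R\Big)\frac{NR^2}{4\rho}\ \le\ \inf_{\text{monotone}}\ \sup_{\mathcal D_\rho}\ \mathcal L\ \le\ \frac{NR^2}{4\rho}.$$

Memory and communication cannot improve even the leading constant. By contrast, if $m\le\frac12\ln(R/\rho)$, Theorem 1.2 gives $\mathcal L=o(NR^2/\rho)$ as $R/\rho\to\infty$. The critical dimension is therefore of order $\log(R/\rho)$.

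*Remark 1:* For $m=\lceil70\ln(R/\rho)\rceil$, Proposition 2 gives $\mathcal L=O(NR\log^2(R/\rho))$. Monotonicity replaces the factor $\log^2(R/\rho)$ by $R/\rho$. This includes the noise-free case $\rho=\epsilon$. □

## V. How Often the Extra Projection Is Needed

The stream of Theorem 1 may collect its loss through many tiny errors. To force activations, the moving point must take steps of order $\epsilon$ and still remain in every past hyperslab. Orthonormal regressors would do this, at the cost of one dimension per step. It suffices, however, that the regressors behave like an orthonormal family when tested against their own partial sums.

*Lemma 2:* Let $T\ge1$ and $m\ge1+256\lceil\log_2T\rceil^3$. There are unit vectors $\mathbf a_1,\dots,\mathbf a_T\in\mathbb R^m$ whose partial sums $\mathbf p_r:=\sum_{s\le r}\mathbf a_s$ satisfy

$$\mathbf a_t^T\mathbf p_T=1,\qquad|\mathbf a_t^T\mathbf p_r-\mathbb 1_{\{t\le r\}}|\le\tfrac18,\qquad1\le t\le T,\quad0\le r\le T.\tag{4}$$

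This is a structured low-rank approximation of the triangular matrix of ones. Its proof, in Appendix D, uses the known device of randomly projecting a factorization of small norm [11], [12]. The additional requirement here is that one factor consist of the partial sums of the other.

Lemma 1 controls only the average of the estimates, so a single distant node might account for the whole lag. We prevent this by repeating a weak measurement until no node is far away.

*Theorem 2:* The following hold.

1) **Lower Bound.** Let $T$ be a positive integer with $T\le R^2/(64\epsilon^2)$ and $m\ge1+256\lceil\log_2T\rceil^3$. For every monotone algorithm there is a finite noise-free stream on which

$$\mathcal A\ge NT/8 .$$

2) **Improvement in Lower Dimension.** Let $R\ge3\epsilon$. For every $m$, there is a monotone algorithm that satisfies, on $\mathcal D_0$,

$$\mathcal A\le600\,\frac{\sqrt m}{\ln(R/\epsilon)}\,\frac{NR^2}{\epsilon^2}.$$

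*Proof:* See Appendix D. ■

Take $T=\lfloor R^2/(64\epsilon^2)\rfloor$ and let $R/\epsilon\to\infty$. In a dimension of order $\log^3(R/\epsilon)$, every monotone algorithm has $\Omega(NR^2/\epsilon^2)$ activations in the worst case. This matches (2) for fixed $\lambda$ and $\omega$. On noise-free streams of that dimension, Proposition 2 gives only $O(N\log^4(R/\epsilon))$.

If $m=o(\log^2(R/\epsilon))$, Theorem 2.2 gives $o(NR^2/\epsilon^2)$ activations. By Proposition 1, the protocol cannot achieve this for any $m\ge2$ or any window length.

*Remark 2:* Theorem 2.1 tolerates substantial violations of monotonicity. Suppose only that $Q_{n+1}(\mathbf w^*)\le Q_n(\mathbf w^*)+\beta_n$ on $\mathcal D_0$, for fixed $\beta_n\ge0$ with $\sum_n\beta_n\le16T\epsilon^2$. For the largest $T$, this allowance is about $R^2/4$. The right-hand side of (3) then decreases by at most $8T\epsilon^2$, and the same proof gives $\mathcal A\ge NT/16$. □

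## VI. Conclusion

Above a polylogarithmic dimension, the worst-case performance of the combine-project-adapt protocol can be improved in order only by giving up monotone approximation. For the cumulative loss, we determined both the leading constant and the order of the critical dimension. For activations, the critical dimension lies between the orders $\log^2(R/\epsilon)$ and $\log^3(R/\epsilon)$, and we have not closed this gap. The constants in the dimension conditions are large. The hard regressors are designed for the purpose, so the lower bounds make no claim about random or shift-structured inputs.

## Appendix A: Preliminaries

*Projections:* If $S$ is closed and convex, then $(\mathbf x-P_S(\mathbf x))^T(\mathbf y-P_S(\mathbf x))\le0$ for all $\mathbf y\in S$. If $B_{[\mathbf w^*,r]}\subset S$, maximizing over $\mathbf y$ in this ball gives

$$(\mathbf x-P_S(\mathbf x))^T(\mathbf x-\mathbf w^*)\ge d^2(\mathbf x,S)+r\,d(\mathbf x,S).\tag{5}$$

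We call $\mathbf x_0,\mathbf x_1,\dots$ a *nested projection sequence* if $\mathbf x_t=P_{K_t}(\mathbf x_{t-1})$ for nonempty closed convex sets $K_1\supset K_2\supset\cdots$. With $\mathbf h_t:=\mathbf x_t-\mathbf x_{t-1}$, every $\mathbf y\in K_t$ satisfies

$$\mathbf h_t^T(\mathbf y-\mathbf x_t)\ge0,\qquad\|\mathbf x_{t-1}-\mathbf y\|^2\ge\|\mathbf x_t-\mathbf y\|^2+\|\mathbf h_t\|^2.\tag{6}$$

*Cones:* For a closed convex cone $C$, let $C^*:=\{\boldsymbol\theta:\boldsymbol\theta^T\mathbf y\ge0,\ \forall\mathbf y\in C\}$. By Moreau's decomposition, every vector is the difference of two orthogonal vectors, the first in $C$ and the second in $C^*$.

*Volumes:* Let $E\subset\mathbb R^m$ be a convex body. A halfspace that does not contain the centroid of $E$ contains at most a fraction $1-1/e$ of its volume [13]. Also, $\mathrm{vol}(E-E)\le\binom{2m}m\mathrm{vol}(E)\le4^m\mathrm{vol}(E)$ [14].

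*Optimal designs:* Let $D$ be a compact set that spans $\mathbb R^m$. If $\mathbf H$ maximizes the determinant over the convex hull of $\{\mathbf y\mathbf y^T:\mathbf y\in D\}$, then $\mathbf y^T\mathbf H^{-1}\mathbf y\le m$ for all $\mathbf y\in D$ [15].

## Appendix B: Proofs of the Propositions

*Proof of Proposition 1:* Fix $k,n$ and write $\boldsymbol\phi,\mathbf z,\mathbf w$ for the three successive points. Put $a:=\|\boldsymbol\phi-\mathbf z\|$ and $b:=d(\mathbf z,S_{k,n+1})$. Since $B_{[\mathbf w^*,2\rho]}\subset S'_{k,n+1}$, (5) gives

$$\|\mathbf z-\mathbf w^*\|^2\le\|\boldsymbol\phi-\mathbf w^*\|^2-4\rho a .$$

By (5) and the definition of $\mathcal M$,

$$\|\mathbf w-\mathbf w^*\|^2\le\|\mathbf z-\mathbf w^*\|^2-\lambda\mathcal M\sum_j\omega_j\big((2-\lambda)\|\mathbf r_j\|^2+2\rho\|\mathbf r_j\|\big).$$

The squared distance from $\mathbf w^*$ therefore drops by at least

$$4\rho a+\lambda\omega\big((2-\lambda)b^2+2\rho b\big).$$

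This is at least $2\lambda\omega\rho\,\Theta_{k,n+1}(\boldsymbol\phi)$, because $\Theta_{k,n+1}(\boldsymbol\phi)\le a+b$. At an activation, $\mathbf z$ lies on the boundary of $S'_{k,n+1}$, so $b\ge\epsilon$. By convexity, a doubly stochastic combination does not increase the sum of squared distances. This sum is initially at most $NR^2$, which proves monotonicity and (2).

For the last claim, let $\|\mathbf w^*\|=R$ and give all nodes the same noise-free data, so that their estimates coincide. While $\|\mathbf w^*-\boldsymbol\phi\|\ge3\epsilon$, present a unit regressor $\mathbf u$ with $\mathbf u^T(\mathbf w^*-\boldsymbol\phi)=3\epsilon$. This causes $N$ activations. Follow it by $q-1$ regressors of norm at most $\epsilon/R$, whose hyperslabs contain $B_{[\mathbf w^*,R]}$ and hence all iterates. During these $q$ instants the estimate moves only along $\mathbf u$, so its squared distance from $\mathbf w^*$ drops by at most $9\epsilon^2$. The procedure can thus be carried out at least $\lfloor R^2/(9\epsilon^2)\rfloor$ times. ■

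*Proof of Proposition 2:* Each node uses the centroid of the intersection of $B_{[\mathbf 0,R+\rho]}$ with its stored hyperslabs. Whenever its loss is positive, it stores the responsible hyperslab and has it relayed to all other nodes, which store it too.

Each positive loss multiplies the volume of the node's body by at most $1-1/e$, and the body always contains $B_{[\mathbf w^*,\rho]}$. Since $1/\ln\frac e{e-1}<2.2$, a node has at most $2.2\,m\ln(1+R/\rho)$ positive losses. Each is at most $2R$. After the last of them has been relayed, all nodes hold the same body. ■

## Appendix C: Proof of Theorem 1

*Claim 1:* For every $J\ge0$ and $\tau\in[0,1]$, we have $f(\tau):=\sum_{j=0}^J(3/5)^j\sin(2^j\tau)\ge0$.

*Proof:* For $\tau>0$, choose $i\ge1$ with $\alpha:=2^i\tau\in(\pi/2,\pi]$. The terms with $j\le i$ are nonnegative, which settles the case $J\le i$. Otherwise,

$$f(\tau)\ge(3/5)^i\Big(\tfrac53\sin\tfrac\alpha2+\sin\alpha-\tfrac32\Big).$$

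The bracket is concave on $[\pi/2,\pi]$ and positive at both endpoints. ■

*Proof of Theorem 1.1:* Put

$$\eta:=\frac\rho R\le\frac1{10},\quad\rho':=(1+3\eta)\rho,\quad L:=\frac{(1-\eta)R^2}{2\rho'},\quad J:=\Big\lceil2+\frac{6\ln(1/\eta)}{\ln1.2}\Big\rceil.$$

We work in dimension $2J+3\le9+66\ln(1/\eta)\le m$.

*The path.* For $\tau\in[0,1]$, let

$$\mathbf y(\tau):=\mathrm{col}\big\{(3/10)^{j/2}\cos(2^j\tau),\ (3/10)^{j/2}\sin(2^j\tau):0\le j\le J\big\}.$$

Then $\|\mathbf y\|\le1.2$, and the speed $V:=\|\mathbf y'\|$ is constant, with $V\ge1.2^{J/2}\ge1.2\eta^{-3}$. By Claim 1, for $\tilde\tau\ge\tau$,

$$\mathbf y'(\tau)^T(\mathbf y(\tilde\tau)-\mathbf y(\tau))=f(\tilde\tau-\tau)\ge0 .$$

The rescaled curve $\mathbf c(s):=(L/V)(\mathbf y(s/L)-\mathbf y(0))$, $s\in[0,L]$, has unit speed, and $\|\mathbf c\|\le2.4L/V\le\eta\rho$. Define

$$b(s):=\sqrt{R^2-2\rho's},\qquad\mathbf x(s):=\mathrm{col}\{R-b(s),\mathbf c(s)\},\qquad\mathbf w^*:=\mathrm{col}\{R,\mathbf 0\}.$$

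Since $\sqrt{R\rho}\le b\le R$, we have $\|\mathbf x\|\le R$, and the first entry $\rho'/b$ of $\mathbf x'$ lies in $[\eta,\sqrt{2\eta}]$. Consequently, for $\tilde s\ge s$,

$$\sqrt{1+\eta^2}\le\|\mathbf x'(s)\|\le1+\eta,\qquad\mathbf x'(s)^T(\mathbf x(\tilde s)-\mathbf x(s))\ge\eta^2(\tilde s-s),$$

$$|\mathbf x'(s)^T(\mathbf w^*-\mathbf x(s))-\rho'|=|\mathbf c'(s)^T\mathbf c(s)|\le\eta\rho .$$

Put $\Delta:=L/T$, $\mathbf x_t:=\mathbf x(t\Delta)$ and $\mathbf g_t:=(\mathbf x_t-\mathbf x_{t-1})/\Delta$. Take $T$ so large that $\|\mathbf g_t-\mathbf x'(t\Delta)\|\le\eta^2/3$ for all $t$. The vector $\mathbf g_t$ is an average of $\mathbf x'$, and $\|\mathbf w^*-\mathbf x\|\le2R$. The preceding inequalities therefore give, for $r\ge t$,

$$1\le\|\mathbf g_t\|\le1+\eta,\qquad\mathbf g_t^T(\mathbf x_r-\mathbf x_t)\ge0,\tag{7}$$

$$\sigma_t:=\mathbf g_t^T(\mathbf w^*-\mathbf x_t)\in[(1+\eta)\rho,(1+5\eta)\rho].\tag{8}$$

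*The data.* At time $t=1,\dots,T$, give every node

$$\mathbf u_t:=\rho\,\mathbf g_t/\sigma_t,\qquad d_t:=\mathbf u_t^T\mathbf w^*+\epsilon-\rho .$$

By (7) and (8), $\|\mathbf u_t\|\le1$, so the stream is in $\mathcal D_\rho$.

Let $r\ge t$. By (7), $\mathbf g_t^T(\mathbf w^*-\mathbf x_r)\le\sigma_t$. The first entries of $\mathbf g_t$ and $\mathbf w^*-\mathbf x_r$ are positive, and the other entries contribute at least $-\eta\rho\ge-\sigma_t$ to this inner product. Thus $|\mathbf u_t^T(\mathbf w^*-\mathbf x_r)|\le\rho$, and $\mathbf x_r\in K(r)$. Since $\mathbf x_0=\mathbf 0$, Lemma 1 applies with $n_t=t$. It gives

$$\sum_t\mathbf g_t^T(\mathbf x_t-\bar{\boldsymbol\phi}_t)\ge\frac\Delta2\sum_t\|\mathbf g_t\|^2\ge\frac L2 .$$

*The loss.* We have $d_t-\mathbf u_t^T\mathbf x_t=\epsilon$. By convexity, the network's loss at time $t$ is therefore at least $N\max\{0,\mathbf u_t^T(\mathbf x_t-\bar{\boldsymbol\phi}_t)\}$. Using (8),

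$$\mathcal L\ge\frac{NL}{2(1+5\eta)}=\frac{1-\eta}{(1+3\eta)(1+5\eta)}\,\frac{NR^2}{4\rho}\ge(1-9\eta)\frac{NR^2}{4\rho}.\qquad■$$

*Proof of Theorem 1.2:* Let each node project its estimate onto the intersection of all its hyperslabs so far. This gives a nested projection sequence, which is monotone by (6). The node's loss at time $t$ is at most $\|\mathbf h_t\|$. We bound $\sum_{t\le T}\|\mathbf h_t\|$ by the mean width argument of [9].

Let $U$ be the unit ball, and define

$$\xi_t(\boldsymbol\theta):=\min_{t\le s\le T}\boldsymbol\theta^T(\mathbf x_s-\mathbf w^*).$$

This is nondecreasing in $t$. Its average over $U$ is at least $-R$ for $t=0$, and is zero for $t=T$.

Fix $t$ with $\mathbf h_t\ne\mathbf 0$. Let $C$ be the cone generated by $\mathbf h_t$ and the vectors $\mathbf x_s-\mathbf x_t$, $t\le s\le T$. For $t\le s\le r$, (6) gives $\|\mathbf x_s-\mathbf x_r\|\le\|\mathbf x_t-\mathbf x_r\|$, so $(\mathbf x_s-\mathbf x_t)^T(\mathbf x_r-\mathbf x_t)\ge0$. Together with (6), this shows that $C\subset C^*$.

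Put $E:=C^*\cap U$. Moreau's decomposition gives $U\subset E-E$, and hence $\mathrm{vol}(E)\ge4^{-m}\mathrm{vol}(U)$. For $\boldsymbol\theta\in E$, the minimum defining $\xi_t$ is attained at $s=t$, so

$$\xi_t(\boldsymbol\theta)-\xi_{t-1}(\boldsymbol\theta)\ge\boldsymbol\theta^T\mathbf h_t\ge0 .$$

For $\alpha\in[0,1]$, we have $\boldsymbol\theta^T\mathbf h_t\ge\alpha\|\mathbf h_t\|$ on the subset $\alpha\mathbf h_t/\|\mathbf h_t\|+(1-\alpha)E$ of $E$. The average of $\boldsymbol\theta^T\mathbf h_t$ over $E$ is thus at least $\|\mathbf h_t\|\int_0^1(1-\alpha)^md\alpha=\|\mathbf h_t\|/(m+1)$. Averaging over $U$ and summing over $t$ yields $\sum_t\|\mathbf h_t\|\le(m+1)4^mR$. ■

## Appendix D: Proof of Theorem 2

*Proof of Lemma 2:* Put $J:=\lceil\log_2T\rceil$ and $M:=256J^2$. Split $\{1,\dots,T\}$ recursively into two intervals whose sizes differ by at most one, until only singletons remain. The intervals that are split have depths $0,\dots,J-1$. At any one depth, their sizes differ by at most one and so have ratio at most $3/2$.

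For each split interval $I$, let $\psi_I\in\mathbb R^T$ be a unit vector that is supported on $I$, is constant on each half, and has zero sum. These Haar vectors and the constant unit vector form an orthonormal basis. Put $\Psi_I(r):=\sum_{s\le r}\psi_I(s)$. Then

$$|\psi_I(t)|\le\sqrt{2/|I|},\qquad|\Psi_I(r)|\le\sqrt{|I|}/2,\qquad\Psi_I(r)=0\ \text{ for }r\notin I.$$

In particular, $|\psi_I(t)\Psi_{I'}(r)|\le1$ whenever $I$ and $I'$ have equal depth.

Reserve one coordinate vector $\mathbf e$ of $\mathbb R^m$, and a separate block of $M$ coordinates for each depth. Let $\boldsymbol\gamma_I$ be supported on the block of its depth, with all entries drawn independently and uniformly from $\pm M^{-1/2}$. Define

$$\mathbf a_t:=T^{-1/2}\mathbf e+\sum_I\psi_I(t)\boldsymbol\gamma_I .$$

At most one interval of each depth contains $t$, so $\|\mathbf a_t\|^2=1/T+\sum_I\psi_I(t)^2=1$. Also $\mathbf p_T=\sqrt T\mathbf e$, which gives the first part of (4).

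Completeness of the basis gives $r/T+\sum_I\psi_I(t)\Psi_I(r)=\mathbb 1_{\{t\le r\}}$. Hence

$$\mathbf a_t^T\mathbf p_r-\mathbb 1_{\{t\le r\}}=\sum\psi_I(t)\Psi_{I'}(r)\,\boldsymbol\gamma_I^T\boldsymbol\gamma_{I'},$$

where the sum runs over the depths at which $t$ and $r$ lie in distinct split intervals $I$ and $I'$. The sum is empty if $r=0$ or $J\le1$. Otherwise, it is a combination of at most $JM$ independent signs, with coefficients of modulus at most $1/M$. By Hoeffding's inequality, its modulus exceeds $1/8$ with probability at most $2e^{-M/(128J)}=2e^{-2J}$. Since $2T^2e^{-2J}\le2(4/e^2)^J<1$ for $J\ge2$, some choice of signs works for all pairs $(t,r)$. ■

*Proof of Theorem 2.1:* With the vectors of Lemma 2, put $\mathbf x_t:=8\epsilon\,\mathbf p_t$ and $\mathbf w^*:=\mathbf x_T$. By (4), $\|\mathbf p_T\|^2=T$ and

$$\|\mathbf p_t\|^2=t-\sum_{i>t}\mathbf a_i^T\mathbf p_t\le t+(T-t)/8\le T.$$

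Thus every $\mathbf x_t$ has norm at most $R$. Again by (4),

$$|\mathbf a_i^T(\mathbf w^*-\mathbf x_t)|\le\epsilon\quad(i\le t),\qquad|\mathbf a_i^T(\mathbf w^*-\mathbf x_t)|\le9\epsilon\quad(i>t).\tag{9}$$

All nodes receive the same noise-free data, in stages $t=1,\dots,T$. Stage $t$ has two steps:

1) As long as the current estimate of some node satisfies $|\mathbf a_t^T(\mathbf w^*-\boldsymbol\phi_k)|>18\epsilon$, present the regressor $\mathbf a_t/9$.
2) Present the regressor $\mathbf a_t$ once, and call this instant $n_t$.

Every instant spent in step 1 causes an activation. If the total number of such instants reaches $NT/8$, we stop and the claim holds. Otherwise, all stages are completed.

The regressors before time $n_t$ are among $\mathbf a_i$ and $\mathbf a_i/9$ with $i<t$, and $\mathbf a_t/9$. By (9), $\mathbf x_{t-1}\in K(n_t-1)$. Lemma 1, with $\mathbf h_t=8\epsilon\,\mathbf a_t$, gives

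$$\sum_t\mathbf a_t^T(\mathbf x_t-\bar{\boldsymbol\phi}_t)\ge4\epsilon T .$$

Furthermore,

$$\sum_t\mathbf a_t^T(\mathbf w^*-\mathbf x_t)=8\epsilon\sum_{t<s}\mathbf a_t^T\mathbf a_s=4\epsilon(\|\mathbf p_T\|^2-T)=0 .$$

The $NT$ errors $\mathbf a_t^T(\mathbf w^*-\boldsymbol\phi_k(n_t-1))$ therefore have average at least $4\epsilon$. By step 1, none exceeds $18\epsilon$. If a fraction $p$ of them exceed $2\epsilon$, then $18p+2(1-p)\ge4$. Hence $p\ge1/8$. ■

The upper bound needs a converse to Lemma 2. It says that many projections of a fixed size are possible only if their steps are long in the norm dual to an ellipsoid containing the path. The logarithm has the same origin as in the norm of the triangular projection [16].

*Claim 2:* Let $\mathbf x_0,\dots,\mathbf x_n$, $n\ge1$, be a nested projection sequence with $\|\mathbf h_t\|\ge\delta>0$. Let $\mathbf H$ be positive definite, with $\|\mathbf x_t-\mathbf x_0\|^2_{\mathbf H^{-1}}\le m$ for all $t$. Then

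$$\delta^2n\ln(n/30)\le8\sqrt m\,\Lambda,\qquad\Lambda:=\sum_{t=1}^n\|\mathbf h_t\|_{\mathbf H}.$$

*Proof:* Give step $t$ the duration $\tau_t:=1/n+\|\mathbf h_t\|_{\mathbf H}/\Lambda$, and put $c_t:=\tau_1+\dots+\tau_t$, so that $c_0=0$ and $c_n=2$. Let $\mathbf x(\cdot)$ be the piecewise linear path with $\mathbf x(c_t)=\mathbf x_t$. It satisfies $\|\mathbf x'\|_{\mathbf H}\le\Lambda$ almost everywhere. We estimate

$$\mathcal I:=\iint_{0<\alpha<\beta<2}\frac{\|\mathbf x(\beta)-\mathbf x(\alpha)\|^2}{(\beta-\alpha)^2}\,d\alpha\,d\beta$$

from both sides.

Let $f_i$ be the coordinates of $\mathbf x(\cdot)-\mathbf x_0$ in an orthonormal eigenbasis of $\mathbf H$, with eigenvalues $\nu_i$. With norms in $L^2[0,2]$,

$$\int_0^{2-\tau}|f_i(\alpha+\tau)-f_i(\alpha)|^2d\alpha\le\min\{\tau^2\|f_i'\|_2^2,\ 4\|f_i\|_2^2\}.$$

Integrating against $d\tau/\tau^2$ and applying the Cauchy–Schwarz inequality gives

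$$\mathcal I\le4\sum_i\|f_i\|_2\|f_i'\|_2\le4\Big(\sum_i\nu_i^{-1}\|f_i\|_2^2\Big)^{1/2}\Big(\sum_i\nu_i\|f_i'\|_2^2\Big)^{1/2}\le8\sqrt m\,\Lambda .$$

For the other side, note that $\mathbf x(\beta)\in K_t$ whenever $c_t\le\beta$, by convexity. By (6), the squared distance from $\mathbf x(\beta)$ is nonincreasing along each such step, and it drops by at least $\delta^2$ over a complete one. Thus

$$\|\mathbf x(\beta)-\mathbf x(\alpha)\|^2\ge\delta^2\,\#\{t:\alpha\le c_{t-1},\ c_t\le\beta\},$$

and

$$\mathcal I\ge\delta^2\sum_t\int_0^{c_{t-1}}\!\!\int_{c_t}^2\frac{d\beta\,d\alpha}{(\beta-\alpha)^2}=\delta^2\sum_t\ln\frac{c_t(2-c_{t-1})}{2\tau_t}.$$

We have $c_t\ge t/n$ and $2-c_{t-1}\ge(n+1-t)/n$. Also $n!\ge(n/e)^n$, and concavity gives $\sum_t\ln(2\tau_t)\le n\ln(4/n)$. Hence $\mathcal I\ge\delta^2n\ln(n/(4e^2))$. Since $4e^2<30$, the claim follows. ■

*Proof of Theorem 2.2:* Put $\kappa:=R/\epsilon$. Each node works alone and changes its estimate only at activations. Let $(\mathbf u_t,d_t)$ be the measurement at its $t$th activation. Starting from $\mathbf x_0=\mathbf 0$, the node sets

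$$K_t:=\{\mathbf w:|d_i-\mathbf u_i^T\mathbf w|\le3\epsilon/2,\ i\le t\},\qquad\mathbf x_t:=P_{K_t}(\mathbf x_{t-1}).$$

Then $\mathbf w^*\in K_t$ and $\|\mathbf h_t\|\ge\epsilon/2$. By (6), the algorithm is monotone, and the node's number of activations $T$ is at most $4\kappa^2$. This proves the result if $m>\ln^2\kappa$. Assume from now on that $m\le\ln^2\kappa$ and $T\ge1$.

*Widths.* Define

$$D_t:=\{\mathbf y:\|\mathbf y\|\le2R,\ |\mathbf u_i^T\mathbf y|\le3\epsilon,\ i\le t\},\qquad W_t:=\max_{\mathbf y\in D_t}\mathbf h_t^T\mathbf y .$$

The sets $D_t$ are symmetric and nested. Each contains $B_{[\mathbf 0,3\epsilon]}$ and the vectors $\mathbf x_s-\mathbf x_t$ with $s\ge t$. Moreover, $\mathbf w^*+D_t/6\subset K_t$, so (6) gives $\mathbf h_t^T(\mathbf w^*-\mathbf x_t)\ge W_t/6$. Step $t$ therefore reduces the squared distance from $\mathbf w^*$ by at least $W_t/3$, and

$$\sum_tW_t\le3R^2.\tag{10}$$

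*Groups.* Let $\mathbf H_t$ be an optimal design for $D_t$, as in Appendix A. Its determinant is nonincreasing in $t$. It is at least $(9\epsilon^2/m)^m$, because $B_{[\mathbf 0,3\epsilon]}\subset D_t$, and at most $(4R^2/m)^m$, because $\mathrm{tr}\,\mathbf H_t\le4R^2$. Grouping the indices $1,\dots,T$ by the value of $\lfloor\ln\det\mathbf H_t\rfloor$ thus gives $G\le2m\ln\kappa+2\le4m\ln\kappa$ intervals.

Let $t$ belong to the group $\{a,\dots,b\}$, and let $\nu_i>0$ be the eigenvalues of $\mathbf H_a^{-1}\mathbf H_t$. Since $D_t\subset D_a$, we have $\sum_i\nu_i\le m$. By the grouping, $\sum_i\ln\nu_i\ge-1$. The nonnegative numbers $\nu_i-1-\ln\nu_i$ therefore sum to at most one, which forces $\nu_i\ge e^{-2}$. Consequently,

$$\|\mathbf h_t\|_{\mathbf H_a}\le e\|\mathbf h_t\|_{\mathbf H_t}\le eW_t,\qquad\|\mathbf x_t-\mathbf x_a\|^2_{\mathbf H_a^{-1}}\le m .$$

*Counting.* Apply Claim 2 to $\mathbf x_a,\dots,\mathbf x_b$, with $\delta=\epsilon/2$ and $n_g:=b-a$ steps. Summing over the groups, with $0\ln0:=0$, and using (10), we obtain

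$$\sum_gn_g\ln(n_g/30)\le96e\sqrt m\,\kappa^2\le261\sqrt m\,\kappa^2 .$$

Since $\sum_gn_g=T-G$, convexity bounds the left-hand side below by $(T-G)\ln\frac{T-G}{30G}$. Either $T-G\le30G\sqrt\kappa$, or this logarithm exceeds $\frac12\ln\kappa$. In both cases,

$$T\le\frac{522\sqrt m\,\kappa^2}{\ln\kappa}+124\,m\sqrt\kappa\ln\kappa .$$

Finally, $\sqrt m\le\ln\kappa$ and $\kappa^{-3/2}\ln^3\kappa\le8/e^3$. The second term is therefore at most $50\sqrt m\,\kappa^2/\ln\kappa$. Summing over the nodes completes the proof. ■
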